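\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\gm}{g_{\rm max}}
\newcommand{\Me}{M_{\rm e}}
\allowdisplaybreaks

\begin{document}

\title{Diminishing Returns under Michaelis--Menten Kinetics:\\
A Sharp Threshold for Concavity of the Reaction Flux}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the total reaction flux as a functional of the catalyst concentration in the steady reaction-diffusion model of Khan and Li, with Michaelis--Menten kinetics, a positive substrate loss rate, and a prescribed substrate concentration on the boundary. On every bounded $C^2$ domain in $\R^3$, we prove that the flux is concave for all boundary values bounded by $\gamma$ if and only if $\gamma\le g_*$. The constant $g_*\approx4.06$, measured in units of the Michaelis constant, is the first positive zero of the conical function $s\mapsto P_{-1/2+i\sqrt3/2}(1+2s)$. It does not depend on the domain, the loss rate, or the amount of catalyst. The proof constructs a supersolution from the substrate concentration and the adjoint state. Up to the threshold, averaging the catalyst over symmetries of the data never lowers the flux, and the regularized model has a unique maximizer, with or without an external potential. Under any larger bound, averaging can lower the flux, and suitable boundary values and potentials give several maximizers when the regularization is weak.
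\end{abstract}

\section{Introduction}
\label{s:Intro}

Enzyme molecules that share a diffusing substrate compete for it. A molecule added at one place depletes the substrate available to the others, so one expects diminishing returns. The best allocation of a limited amount of catalyst under such competition has long been studied for catalyst pellets \cite{MGV}, and more recently for enzymes in cells \cite{BTG,BTHG,GTTG}. A strong form of diminishing returns is concavity: a mixture of two spatial arrangements yields at least the average of their outputs. Concavity favors symmetric arrangements and rules out separated optima. In this paper we ask how much substrate can be supplied to a saturable enzyme before concavity can be lost.

We work with the dimensionless model of Khan and Li \cite{KL1}. The reaction functional and the admissible catalyst concentrations are
\begin{gather}
\label{J}
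J[u]=\int_\Omega u f(\rho_u)\,dx,\qquad f(s)=\frac{s}{1+s},\\
\label{E}
\cE=\Big\{u\in L^2(\Omega):u\ge0\mbox{ a.e.\ in }\Omega,\ \int_\Omega u\,dx=\Me\Big\},
\end{gather}
and the substrate concentration $\rho=\rho_u\ge0$ solves
\begin{equation}
\label{BVP}
-\Delta\rho+\sigma\rho+uf(\rho)=0\quad\mbox{in }\Omega,\qquad \rho=g\quad\mbox{on }\partial\Omega.
\end{equation}
The domain $\Omega\subset\R^3$ is bounded and of class $C^2$, the constants $\sigma$ and $\Me$ are positive, and $g\in H^2(\Omega)$ is nonnegative with $\gm:=\max_{\partial\Omega}g>0$. The unit of substrate concentration is the Michaelis constant.

Khan and Li calculated the first two variations of $J$, showed that it has no local maximizer, and introduced a regularized functional that does have a maximizer \cite{KL1}. In a sequel \cite{KL2}, they excluded critical points and proved that $J$ is strictly concave when $f$ is replaced by the linear law $f(s)=s$. For the Michaelis--Menten law they gave one example in which concavity fails. It is posed on a spherical shell, with $\sigma=1/50$ and $\gm=e^4-1\approx53.6$. They also suggested that such a failure might allow several stable states in a regularized model. We know of no earlier result that gives a range of concavity for this law.

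We show that there is an exact threshold, and that it is the same for every domain. Let $P$ be the solution, analytic at $s=0$, of
\begin{equation}
\label{P}
\big(s(1+s)P'\big)'+P=0\quad(s\ge0),\qquad P(0)=1.
\end{equation}
In terms of hypergeometric and Legendre functions,
\[
P(s)={}_2F_1\big(e^{i\pi/3},e^{-i\pi/3};1;-s\big)=P_{-1/2+i\sqrt3/2}(1+2s).
\]
Let $g_*$ be the first positive zero of $P$. Numerically $g_*\approx4.06$, which corresponds to an enzyme that is about $80\%$ saturated. Our main result is that, for any fixed $\Omega$, $\sigma$, $\Me$, and $\gamma>0$,
\begin{equation}
\label{main}
J\mbox{ is concave on }\cE\mbox{ for every }g\mbox{ with }\gm\le\gamma
\quad\Longleftrightarrow\quad\gamma\le g_*.
\end{equation}
We describe its two halves and one application.

First, we prove that $J$ is strictly concave if $\gm\le g_*$; cf.\ Theorem~\ref{t:concave}. The second variation is a Schr\"odinger form whose potential involves the gradients of $\rho_u$ and of an adjoint state $w_u$. Neither gradient has a bound that is uniform in the data. We avoid estimating them by constructing a positive supersolution that is a fixed function of the two values $\rho_u(x)$ and $w_u(x)$. The problem then becomes an inequality for a $2\times2$ matrix, which we verify by hand. It follows that averaging over symmetries of the data increases the flux of any nonsymmetric concentration; cf.\ Corollary~\ref{c:average}.

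Second, we prove that $g_*$ cannot be increased. Given $\gamma>g_*$, any domain, and any $u\in\cE$ bounded above and away from zero, we find smooth boundary values $0<g<\gamma$ for which the second variation at $u$ is positive definite on a subspace of any prescribed finite dimension; cf.\ Theorem~\ref{t:sharp}. Variation in $g$ is not essential. On a large ball with two small holes, the constant supply $g\equiv\gamma$ allows an asymmetric concentration to outperform its mirror average; cf.\ Theorem~\ref{t:two}.

Third, we consider the functional
\begin{equation}
\label{JU}
\hat J_U[u]=J[u]-\int_\Omega\Big[\frac1\beta u\log u+\frac\ve2|\nabla u|^2+Uu\Big]dx,\qquad\beta,\ve>0.
\end{equation}
For $U=0$ this is the regularized functional of \cite{KL1}. The function $U$ is an external potential acting on the catalyst. If $\gm\le g_*$, the maximizer is unique for all $\beta$, $\ve$, and $U\in L^2(\Omega)$. If $\gamma>g_*$, then on every domain there are boundary values $g<\gamma$ such that, for small $\ve$ and $1/\beta$, some polynomial $U$ gives at least two global maximizers; cf.\ Theorem~\ref{t:reg}. We do not decide whether uniqueness can fail for $U=0$.

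The origin of $g_*$ can be seen on small scales near the boundary. There $\rho_u$ is nearly harmonic, $w_u$ is nearly $1$, and the second variation leads to the one-dimensional quadratic form associated with \eqref{P}. The main work is to show that no geometry and no catalyst concentration does worse than this limit. Our use of supersolutions follows a standard approach to Hardy inequalities. For linear kinetics one could use the geometric mean $\sqrt{\rho_uw_u}$, as in the construction of Devyver, Fraas, and Pinchover \cite{DFP}. Saturation adds a term to the potential, and a different function is needed. Searching for it through a Hessian inequality is in the spirit of the Bellman function method \cite{NTV}.

Section~\ref{s:Prelim} collects the facts we use from \cite{KL1,KL2} and two lemmas. Section~\ref{s:Concave} proves concavity up to the threshold, and section~\ref{s:Sharp} contains the constructions above it. Section~\ref{s:Reg} treats the functional \eqref{JU}.

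\section{Preliminary Results}
\label{s:Prelim}

Our standing assumptions are those of \cite{KL1}:
\begin{enumerate}
\item[(A1)] $\Omega\subset\R^3$ is bounded, open, and connected, and $\partial\Omega$ is of class $C^2$;
\item[(A2)] $\sigma>0$ and $\Me>0$;
\item[(A3)] $g\in H^2(\Omega)$, $g\ge0$, and $\gm>0$.
\end{enumerate}
Since $H^2(\Omega)\hookrightarrow C(\overline\Omega)\cap W^{1,6}(\Omega)$, products and smooth functions of $H^2$-functions belong to $H^2(\Omega)$, and the chain rule holds a.e.\ up to second order. We use the following form of the maximum principle. If $0\le c\in L^2(\Omega)$ and $\zeta\in H^2(\Omega)$ satisfy $-\Delta\zeta+c\zeta\ge0$ in $\Omega$ and $\zeta\ge0$ on $\partial\Omega$, then $\zeta\ge0$. This follows by testing with the negative part of $\zeta$.

For $u\in\cE$, let $\cA_u$ be the set of $v\in L^2(\Omega)$ such that $u+tv\in\cE$ for all small $|t|$.

\begin{proposition}[Khan and Li]
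\label{p:KL}
Let $u\in\cE$.
\begin{enumerate}
\item[\rm(1)] Problem \eqref{BVP} has a unique nonnegative weak solution $\rho_u$. It belongs to $H^2(\Omega)$, and $0<\rho_u<\gm$ in $\Omega$. The functional $J$ is continuous on $\cE$ in the $L^2(\Omega)$-norm.
\item[\rm(2)] The operator $L_u=-\Delta+\sigma+uf'(\rho_u)$ maps $H^2(\Omega)\cap H_0^1(\Omega)$ bijectively onto $L^2(\Omega)$. The function $w_u=1-L_u^{-1}(uf'(\rho_u))$ is positive on $\overline\Omega$, and
\begin{equation}
\label{wbound}
\rho_u/\gm\le w_u\le1.
\end{equation}
\item[\rm(3)] Let $v\in\cA_u$ and $\phi_{u,v}=L_u^{-1}(vf(\rho_u))$. Then $t\mapsto J[u+tv]$ is of class $C^2$ near $0$, and its derivatives at $0$ are
\begin{align}
\label{J1}
J'[u][v]&=\int_\Omega f(\rho_u)w_uv\,dx,\\
\label{J2}
J''[u][v]&=\int_\Omega w_u\big[-2vf'(\rho_u)\phi_{u,v}+uf''(\rho_u)\phi_{u,v}^2\big]dx.
\end{align}
\end{enumerate}
\end{proposition}

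The strict positivity statements and the lower bound in \eqref{wbound} are in Propositions~2.1 and~2.2 of \cite{KL2} and the proof of the latter. The remaining statements are in Theorem~2.1, Lemmas~2.1 and~4.1, and Theorems~4.1--4.3 of \cite{KL1}.

We next rewrite the second variation. A related identity is used for the example in \cite[(3.15)]{KL2}.

\begin{lemma}
\label{l:form}
Assume $g>0$ on $\partial\Omega$. For $u\in\cE$ and $\phi\in H^2(\Omega)\cap H_0^1(\Omega)$, define
\[
q=\sigma+\frac{u}{1+\rho_u},\qquad r=\frac{w_u}{\rho_u(1+\rho_u)},\qquad
Q_u[\phi]=\int_\Omega r\phi\,(-\Delta\phi+q\phi)\,dx.
\]
Then $J''[u][v]=-2Q_u[\phi_{u,v}]$ for all $v\in\cA_u$. Moreover, with $z=\sqrt r\,\phi$,
\begin{equation}
\label{Qz}
Q_u[\phi]=\int_\Omega\Big[|\nabla z|^2+\Big(q-\frac14|\nabla\log r|^2\Big)z^2\Big]dx.
\end{equation}
\end{lemma}

\begin{proof}
Both $\rho=\rho_u$ and $w=w_u$ have positive minima on $\overline\Omega$, so $r,\log r\in H^2(\Omega)$. We have
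\[
wf'(\rho)=rf(\rho),\qquad-\frac12wf''(\rho)=\frac{r\rho}{(1+\rho)^2},\qquad
f'(\rho)+\frac{\rho}{(1+\rho)^2}=\frac1{1+\rho}.
\]
Inserting these and $vf(\rho)=L_u\phi_{u,v}$ into \eqref{J2} gives the first assertion. The second follows by integration by parts, since
$\nabla(\sqrt r\,z)\cdot\nabla(z/\sqrt r)=|\nabla z|^2-\frac14|\nabla\log r|^2z^2$.
\end{proof}

For a Lipschitz function $y$ on $[0,\infty)$ with bounded support, set
\[
I[y]=\int_0^\infty\big[s(1+s)y'(s)^2-y(s)^2\big]ds.
\]

\begin{lemma}
\label{l:gstar}
\begin{enumerate}
\item[\rm(1)] The function $P$ has a first positive zero $g_*$, and $g_*\le5$.
\item[\rm(2)] For any $\gamma>g_*$, there exists $y\in C_c^\infty((0,\gamma))$ with $I[y]<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $y=(5/6-f)^+$. Direct integration gives $I[y]=\frac13\log6-\frac58<0$. If $P$ were positive on $[0,5]$, then \eqref{P} and integration by parts would give
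\[
I[y]=\int_0^5s(1+s)P^2\big[(y/P)'\big]^2ds\ge0.
\]

(2) By \eqref{P}, $\int_0^{g_*}P^2ds=\int_0^{g_*}s(1+s)P'^2ds$. Fix $\ell\in(1,\gamma/g_*)$, and let $y_0(s)=P(s/\ell)$ for $s\le\ell g_*$ and $y_0(s)=0$ otherwise. Then
\[
I[y_0]=\int_0^{g_*}\big[s(1+\ell s)P'^2-\ell P^2\big]ds=(1-\ell)\int_0^{g_*}sP'^2ds<0.
\]
The cutoff $\chi_n(s)=\min\{1,(2+n^{-1}\log s)^+\}$ vanishes near $0$, equals $1$ for $s\ge e^{-n}$, and satisfies $\int_0^\infty s\chi_n'^2ds=1/n$. Hence $I[\chi_ny_0]\to I[y_0]$. We fix a large $n$ and mollify $\chi_ny_0$.
\end{proof}

\begin{remark}
Equation \eqref{P} gives $P(s)=\sum_{n\ge0}c_nf(s)^n$, where $c_0=1$, $c_1=-1$, and
$(n+1)^2c_{n+1}=(2n^2-1)c_n-(n-1)^2c_{n-1}$. The approximation $g_*\approx4.06$ comes from this series. The proofs use only the bound $g_*\le5$.
\end{remark}

\section{Concavity up to the Threshold}
\label{s:Concave}

\begin{theorem}
\label{t:concave}
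If $\gm\le g_*$, then
\begin{equation}
\label{coercive}
J''[u][v]\le-\frac\sigma2\int_\Omega\frac{\phi_{u,v}^2}{\rho_u(1+\rho_u)}\,dx\qquad\forall u\in\cE,\ \forall v\in\cA_u,
\end{equation}
and $J$ is strictly concave on $\cE$.
\end{theorem}

We will construct a positive supersolution for the operator in \eqref{Qz}. It is built from the following functions of $s\in(0,g_*)$:
\begin{gather*}
a=f(s),\qquad Y=\sqrt{s(1+s)}\,P(s),\qquad D=-s\sqrt{s(1+s)}\,P'(s),\\
W=\frac14\int_0^s\big(1-f(\tau)^2\big)Y(\tau)\,d\tau.
\end{gather*}
We have $Y>0$, $W>0$, and $s=a/(1-a)$. By Lemma~\ref{l:gstar}, $0<a\le5/6$. A dot will denote the derivative $s\,d/ds$. Since $D=-\sqrt a\,s(1+s)P'$, equation \eqref{P} yields
\begin{equation}
\label{system}
\dot a=a(1-a),\quad\dot Y=\frac{1+a}2Y-D,\quad\dot D=aY+\frac{1-a}2D,\quad\dot W=\frac{a(1+a)}4Y.
\end{equation}
Using $s^2Y''=\ddot Y-\dot Y$ and the same formula for $W$, we obtain
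\begin{equation}
\label{second}
4s^2Y''=-(1+a)^2Y,\qquad4s^2W''=a\Big[\frac12(1+a)^2-2a^2\Big]Y-a(1+a)D.
\end{equation}

\begin{lemma}
\label{l:ode}
On $(0,g_*)$, we have
\begin{equation}
\label{odebounds}
D\ge\frac{a}{1-a^2}Y\qquad\mbox{and}\qquad\frac s6Y\le W\le\frac{a(1-a)}6Y+\frac{3a}8D.
\end{equation}
\end{lemma}

\begin{proof}
Let $\kappa=a/(1-a^2)$ and $\Theta=(D-\kappa Y)/\sqrt a$. By \eqref{system},
\[
\dot\Theta-\kappa\Theta=(a-a\kappa+\kappa^2-\dot\kappa)\frac{Y}{\sqrt a}
=\kappa^2\big[(1-a)(1-2a)+a^3\big]\frac{Y}{\sqrt a}.
\]
The bracket is positive. This is clear if $a\le1/2$, and otherwise it follows from $(1-a)(1-2a)\ge-1/8$. Thus $\Theta'\ge\Theta/(1+a)$. Since $\Theta=O(s)$ as $s\to0$, an integrating factor gives $\Theta\ge0$. This is the first inequality.

Next, by \eqref{system} and the first inequality,
\[
s\frac{d}{ds}(6W-sY)=s\Big[D-\frac{a(1+3a)}2Y\Big]\ge\frac{s\kappa Y}2\big[2-(1+3a)(1-a^2)\big].
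\]
The last bracket equals $a/4+(a-1/2)^2(3a+4)$ and so is positive. In the same way,
\begin{align*}
s\frac{d}{ds}\Big[\frac{a(1-a)}6Y+\frac{3a}8D-W\Big]
&=\frac{19}{48}a(1-a)D+a^2\Big(\frac a4-\frac38\Big)Y\\
&\ge\frac{a^2(1-6a+12a^2)}{48(1+a)}Y>0.
\end{align*}
Both differentiated functions tend to $0$ as $s\to0$. The two bounds on $W$ follow.
\end{proof}

For $0<s<g_*$ and $t\ge1$, define
\begin{equation}
\label{B}
B(s,t)=Y(s)+\Big(1-\frac1t\Big)W(s)>0,\qquad\Phi(s,t)=\log s+\log\Big(1+\frac st\Big).
\end{equation}
The variables $s$ and $t$ will be $\rho_u/w_u$ and $1/w_u$, and $\Phi$ will then be $-\log r$. The function $Y$ makes the upper left entry of the matrix in the next lemma vanish at $t=1$. The function $W$ is chosen so that the off-diagonal entry vanishes there too.

\begin{lemma}
\label{l:B}
For $0<s<g_*$ and $t\ge1$, the following hold:
\begin{enumerate}
\item[\rm(1)] The matrix $\cM=\nabla^2B+\frac14B\,\nabla\Phi\otimes\nabla\Phi$ is negative semidefinite;
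\item[\rm(2)] $B_t\ge0$ and $B-sB_s-(t-1)B_t\ge B/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\lambda=1-1/t\in[0,1)$ and $b=s/(s+t)\in(0,a]$. Then
\begin{equation}
\label{ab}
a-b=\lambda a(1-b),\qquad tb=s(1-b),\qquad m:=\lambda sb(1-b)=\frac{b(a-b)}{1-a}.
\end{equation}

(1) We argue in three steps.

{\it Step 1: The entries of $\cM$.} Since $\Phi_s=(1+b)/s$ and $\Phi_t=-b/t$, we have
\begin{align*}
4s^2\cM_{11}&=4s^2(Y''+\lambda W'')+(1+b)^2(Y+\lambda W),\\
4t^2\cM_{12}&=(1-a^2)Y-(1-b^2)(Y+\lambda W),\\
4t^3\cM_{22}&=-8W+sb(1-b)(Y+\lambda W).
\end{align*}
By \eqref{second} and \eqref{ab}, the right-hand sides equal $-\lambda A_1$, $-\lambda(1-b)A_2$, and $-A_3$, respectively, where
\begin{align*}
A_1&=a\Big[(1-b)(2+a+b)+2a^2-\frac12(1+a)^2\Big]Y+a(1+a)D-(1+b)^2W,\\
A_2&=a(a+b)Y+(1+b)W>0,\\
A_3&=(8-m)W-sb(1-b)Y.
\end{align*}
Using \eqref{ab} again, we find
\[
\det\cM=\frac{\lambda}{16s^2t^3}\big(A_1A_3-mA_2^2\big).
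\]
It is therefore enough to prove $A_3\ge A_2$ and $A_1\ge mA_2$. These inequalities make the diagonal entries nonpositive and the determinant nonnegative.

{\it Step 2: Proof of $A_3\ge A_2$.} We use $b\le a$, $sY\le6W$, and $a^2/s=a(1-a)$ to obtain
\begin{equation}
\label{A2}
A_2\le\big[12a(1-a)+1+a\big]W\le5W.
\end{equation}
Since $a\le5/6$, we also have $m\le a^2/(4(1-a))\le25/24$. Hence
\[
A_3\ge\Big(8-\frac{25}{24}-\frac32\Big)W\ge5W\ge A_2.
\]

{\it Step 3: Proof of $A_1\ge mA_2$.} Let $A_0$ be the value of $A_1$ at $b=a$. The upper bound on $W$ in \eqref{odebounds} and the inequality $\frac12(3+a)\ge\frac49(1+a)$ give
\begin{align*}
A_0&=\frac12a(1-a)(3+a)Y+a(1+a)D-(1+a)^2W\\
&\ge\frac83(1+a)W-(1+a)^2W=(1+a)\Big(\frac53-a\Big)W\ge\frac43W.
\end{align*}
Moreover,
\[
A_1-A_0=(a-b)\big[a(1+2a+b)Y+(2+a+b)W\big]\ge2(a-b)A_2.
\]
Consequently,
\[
A_1-mA_2\ge\frac43W-\frac{(a-b)(b+2a-2)}{1-a}A_2.
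\]
If $b+2a-2\le0$, the right-hand side is positive. Otherwise the two factors in the numerator are nonnegative, and their sum is $3a-2\le1/2$. Their product is then at most $1/16$, and \eqref{A2} gives
\[
A_1-mA_2\ge\frac43W-\frac1{16}\Big(12a+\frac{1+a}{1-a}\Big)W\ge\Big(\frac43-\frac{21}{16}\Big)W>0.
\]

(2) We have $B_t=W/t^2>0$. Lemma~\ref{l:ode} implies $aY\le D$ and $W\le D$. Thus, by \eqref{system},
\begin{align*}
B-sB_s-(t-1)B_t&=\frac{1-a}2Y+D-\frac{\lambda a(1+a)}4Y+\lambda^2W\\
&\ge\frac{1-a}2Y+\frac12D\ge\frac14(Y+D)\ge\frac14B.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:concave}]
Fix $u\in\cE$ and $v\in\cA_u$, and write $\rho=\rho_u$, $w=w_u$, and $\phi=\phi_{u,v}$. In the first two steps we assume that $0<g<g_*$ on $\partial\Omega$ and use the notation of Lemma~\ref{l:form}.

{\it Step 1: Construction of a supersolution.} Let $\cH=-\Delta+q$. We have $L_uw=\sigma$ and $\cH=L_u+(q-\sigma)f(\rho)$. Together with \eqref{BVP}, these give
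\begin{equation}
\label{Heq}
\cH\rho=0,\qquad\cH1=q,\qquad\cH w=k:=\sigma+(q-\sigma)f(\rho)w.
\end{equation}
Note that $\sigma\le k\le q$. Set $S=\rho/w$ and $T=1/w$. By \eqref{wbound}, the pair $(S,T)$ takes its values in a compact subset of $(0,g_*)\times[1,\infty)$. Hence
\[
Z=wB(S,T)
\]
belongs to $H^2(\Omega)$ and is positive on $\overline\Omega$.

For any $\zeta\in H^2(\Omega)$, we have $\cH(w\zeta)=\zeta\cH w-w\Delta\zeta-2\nabla w\cdot\nabla\zeta$. We apply this with $\zeta=B(S,T)$, $\zeta=S$, and $\zeta=T$. With $\eta_i=(\partial_iS,\partial_iT)$, the chain rule gives
\[
\cH Z=B_s\,\cH\rho+B_t\,\cH1+(B-SB_s-TB_t)\,\cH w-w\sum_{i=1}^3\eta_i\cdot(\nabla^2B)\eta_i,
\]
where $B$ and its derivatives are evaluated at $(S,T)$. Since $\Phi(S,T)=-\log r$, we have $\nabla\Phi\cdot\eta_i=-\partial_i\log r$. It now follows from \eqref{Heq} and Lemma~\ref{l:B} that
\begin{align}
\cH Z&\ge(q-k)B_t+k\big[B-SB_s-(T-1)B_t\big]+\frac14|\nabla\log r|^2Z\nonumber\\
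\label{super}
&\ge\Big(\frac{\sigma}{4w}+\frac14|\nabla\log r|^2\Big)Z\qquad\mbox{a.e.\ in }\Omega.
\end{align}

{\it Step 2: The estimate.} Let $z=\sqrt r\,\phi$. Multiply \eqref{super} by $z^2/Z\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and integrate by parts. By Picone's identity,
\[
\nabla Z\cdot\nabla\frac{z^2}Z=|\nabla z|^2-\Big|\nabla z-\frac zZ\nabla Z\Big|^2\le|\nabla z|^2.
\]
So \eqref{Qz} yields $Q_u[\phi]\ge\frac\sigma4\int_\Omega z^2/w\,dx$. By Lemma~\ref{l:form}, this is \eqref{coercive}.

{\it Step 3: General boundary values.} Suppose only that $\gm\le g_*$. For $n\ge2$, let $g_n=(1-1/n)g+g_*/(2n)$, so that $0<g_n<g_*$ on $\partial\Omega$. Denote by $\rho_n$, $L_n$, $w_n$, and $\phi_n$ the objects that correspond to $g_n$, with $u$ and $v$ unchanged. We have
\[
\Big(-\Delta+\sigma+\frac{u}{(1+\rho_n)(1+\rho)}\Big)(\rho_n-\rho)=0,
\]
so $\rho_n\to\rho$ uniformly by the maximum principle. Therefore the right-hand sides of
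\begin{align*}
L_n(w_n-w)&=-u\big[f'(\rho_n)-f'(\rho)\big]w,\\
L_n(\phi_n-\phi)&=v\big[f(\rho_n)-f(\rho)\big]-u\big[f'(\rho_n)-f'(\rho)\big]\phi
\end{align*}
tend to $0$ in $L^2(\Omega)$. Testing with $w_n-w$ and $\phi_n-\phi$ shows that $w_n\to w$ and $\phi_n\to\phi$ in $H^1(\Omega)$, and hence in $L^6(\Omega)$. By H\"older's inequality, the integrals \eqref{J2} converge. Fatou's lemma, along a subsequence converging a.e., then gives \eqref{coercive} for $g$.

{\it Step 4: Strict concavity.} Let $u_0,u_1\in\cE$ be distinct, and set $v=u_1-u_0$ and $u_t=u_0+tv$. For $0<t<1$ we have $v\in\cA_{u_t}$, and $\phi_{u_t,v}\ne0$ because $\rho_{u_t}>0$ in $\Omega$. Thus $t\mapsto J[u_t]$ is continuous on $[0,1]$ and has a negative second derivative on $(0,1)$.
\end{proof}

We call an isometry $\Lambda$ of $\R^3$ a {\it symmetry} if $\Lambda\Omega=\Omega$ and $g\circ\Lambda=g$ on $\partial\Omega$. By uniqueness for \eqref{BVP}, every symmetry satisfies $J[u\circ\Lambda]=J[u]$.

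\begin{corollary}
\label{c:average}
Assume $\gm\le g_*$. Let $\bar u$ be the Haar average of $u\in\cE$ over a compact group of symmetries. Then $J[\bar u]\ge J[u]$, with equality only if $u=\bar u$.
\end{corollary}

\begin{proof}
The set $\{\tilde u\in\cE:J[\tilde u]\ge J[u]\}$ is closed and convex, and it contains the orbit of $u$. Hence it contains $\bar u$. If $u\ne\bar u$, then $u\circ\Lambda\ne u$ for some $\Lambda$ in the group. The function $u_1=(u+u\circ\Lambda)/2$ also has the average $\bar u$, so $J[\bar u]\ge J[u_1]>J[u]$.
\end{proof}

\section{Sharpness of the Threshold}
\label{s:Sharp}

We give two constructions. The first works on any domain and completes the proof of \eqref{main}.

\begin{theorem}
\label{t:sharp}
Let $\gamma>g_*$, let $N\ge1$ be an integer, and let $u\in\cE$ satisfy $u,1/u\in L^\infty(\Omega)$. There exist $g\in C^\infty(\overline\Omega)$ with $0<g<\gamma$ on $\overline\Omega$ and an $N$-dimensional subspace $V\subset\cA_u$ such that $J''[u][v]>0$ for all $v\in V\setminus\{0\}$. If $u$ is constant, we may take $V\subset H^2(\Omega)$.
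\end{theorem}

The second has constant boundary values and shows that the bound in Corollary~\ref{c:average} is also optimal. We write $e_1,e_2,e_3$ for the standard basis of $\R^3$.

\begin{theorem}
\label{t:two}
Let $\gamma>g_*$, $\sigma>0$, and $\Me>0$. For small $\delta>0$, set $x_\delta=e_1/\delta$ and
\[
\Omega=\{x\in\R^3:|x|<2/\delta,\ |x-x_\delta|>\delta,\ |x+x_\delta|>\delta\},\qquad g\equiv\gamma,\qquad u\equiv\frac{\Me}{|\Omega|}.
\]
If $\delta$ is small enough, there exists $v\in\cA_u$, odd in $x_1$, such that $J[u+tv]>J[u]$ for all sufficiently small $t\ne0$.
\end{theorem}

Both proofs use a rescaling. Let $h$ be positive and harmonic in an open set $G\subset\R^3$. For $\xi\in C_c^\infty(G)$, define
\[
K_h[\xi]=\int_G\big[h(1+h)|\nabla\xi|^2-|\nabla h|^2\xi^2\big]dx.
\]

\begin{lemma}
\label{l:blowup}
Fix $\sigma$, $h$, and $\xi$. For small $\delta>0$, consider domains $\Omega_\delta$, positive boundary values $g_\delta$, uniformly bounded admissible concentrations $u_\delta$, and points $x_\delta$ with $x_\delta+\delta\operatorname{supp}\xi\subset\Omega_\delta$. Suppose that, as $\delta\to0$,
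\begin{equation}
\label{blowup}
\rho_{u_\delta}(x_\delta+\delta x)\to h(x)\quad\mbox{and}\quad w_{u_\delta}(x_\delta+\delta x)\to1\quad\mbox{uniformly on }\operatorname{supp}\xi.
\end{equation}
Let $\varphi=h(1+h)\xi$ and $\phi_\delta(x)=\varphi((x-x_\delta)/\delta)$. Then $\delta^{-1}Q_{u_\delta}[\phi_\delta]\to K_h[\xi]$.
\end{lemma}

\begin{proof}
With $r$ and $q$ evaluated at $x_\delta+\delta x$, a change of variables gives
\[
\delta^{-1}Q_{u_\delta}[\phi_\delta]=\int_{\operatorname{supp}\xi}r\varphi\,(-\Delta\varphi+\delta^2q\varphi)\,dx
\to-\int_G\xi\,\Delta\big(h(1+h)\xi\big)dx.
\]
Since $\Delta(h(1+h))=2|\nabla h|^2$, two integrations by parts show that the limit is $K_h[\xi]$.
\end{proof}

In the rest of this section, $y\in C_c^\infty((0,\gamma))$ is a fixed function with $I[y]<0$; cf.\ Lemma~\ref{l:gstar}.

\begin{proof}[Proof of Theorem~\ref{t:sharp}]
{\it Step 1: Negative directions in a half-space.} On $G=\{x_3>0\}$, write $x_1+ix_3=Re^{i\theta}$ with $0<\theta<\pi$. The function $h=\gamma\theta/\pi$ is harmonic and satisfies $|\nabla h|=\gamma/(\pi R)$. Choose a nonzero $\chi\in C_c^\infty((-1,1))$ and set
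\[
\zeta=\chi(n^{-1}\log R)\,\chi(e^{-2n}x_2),\qquad\xi=y(h)\zeta\in C_c^\infty(G).
\]
Since $\nabla h\cdot\nabla\zeta=0$, cylindrical coordinates give
\[
K_h[\xi]=\frac\gamma\pi I[y]\iint\zeta^2\,\frac{dR\,dx_2}R
+\frac\pi\gamma\int_0^\gamma s(1+s)y^2ds\iint R^2|\nabla\zeta|^2\,\frac{dR\,dx_2}R.
\]
On the support of $\zeta$ we have $R\le e^n$. The ratio of the second double integral to the first is thus $O(n^{-2}+e^{-2n})$. Fix $n$ so large that $K_h[\xi]<0$. Translating $\xi$ in the $x_2$-direction, we obtain $\xi_0,\dots,\xi_N$ with disjoint supports and $K_h[\xi_j]<0$.

{\it Step 2: The boundary values.} After a translation, the minimum of $x_3$ over $\overline\Omega$ is attained at the origin. Then $0\in\partial\Omega$, with inner normal $e_3$. So any compact subset of $G$ lies in $\delta^{-1}\Omega$ for small $\delta$. Let $g_\delta(x)=h(x+\delta^2e_3)$. This function is harmonic near $\overline\Omega$, with values in $(0,\gamma)$. Moreover, $g_\delta(\delta x)=h(x+\delta e_3)\to h(x)$ locally uniformly in $G$.

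Let $\rho_\delta$ and $w_\delta$ correspond to $u$ and $g_\delta$, and set $C=\sigma\gamma+\|u\|_{L^\infty(\Omega)}$. Their equations give $0\le\Delta\rho_\delta\le C$ and $\Delta w_\delta\le C$. Let $\tau\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $-\Delta\tau=1$. By the maximum principle,
\[
0\le g_\delta-\rho_\delta\le C\tau\qquad\mbox{and}\qquad0\le1-w_\delta\le C\tau.
\]
The function $\tau$ is continuous on $\overline\Omega$ and vanishes at $0$. Hence \eqref{blowup} holds for each $\xi_j$ with $x_\delta=0$.

{\it Step 3: Conclusion.} Fix a small $\delta$ and take $g=g_\delta$. Lemma~\ref{l:blowup} provides $N+1$ functions in $C_c^\infty(\Omega)$ that have disjoint supports and negative values of $Q_u$. Thus $Q_u$ is negative definite on their span. On this span, the map
\[
\phi\mapsto v=L_u\phi/f(\rho_u)
\]
is linear and injective. Its values lie in $L^\infty(\Omega)$, and in $H^2(\Omega)$ if $u$ is constant. Its range contains an $N$-dimensional space $V$ of functions with zero integral. Since $1/u$ is bounded, $V\subset\cA_u$. For $v\in V\setminus\{0\}$, we have $\phi_{u,v}=\phi$ and so $J''[u][v]=-2Q_u[\phi]>0$.
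\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:two}]
Let $d_\pm=|x\mp x_\delta|$ and $\omega(R)=\sinh(\sqrt\sigma R)/R$, extended smoothly to $R=0$. We have $(-\Delta+q)\rho_u=0$ with $\sigma\le q\le\sigma+u$. The maximum principle gives
\[
\frac{\gamma\delta}{d_+}e^{-\sqrt{\sigma+u}\,(d_+-\delta)}\le\rho_u\le
\gamma\Big[\frac\delta{d_+}+\frac\delta{d_-}+\frac{\omega(|x|)}{\omega(2/\delta)}\Big]\qquad\mbox{in }\Omega.
\]
Indeed, the left-hand side is a subsolution that is at most $\gamma$ on $\partial\Omega$, and the right-hand side is a supersolution that is at least $\gamma$ there. Also, $L_u(u/\sigma)\ge uf'(\rho_u)$ implies $0\le1-w_u\le u/\sigma$, and $u\to0$ as $\delta\to0$.

Hence \eqref{blowup} holds with $G=\{|x|>1\}$, $h=\gamma/|x|$, and $\xi=y(h)\in C_c^\infty(G)$. Spherical coordinates give $K_h[\xi]=4\pi\gamma I[y]<0$. By Lemma~\ref{l:blowup}, $Q_u[\phi_\delta]<0$ for small $\delta$, and $\phi_\delta$ is then supported in $\{x_1>0\}$.

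Let $\phi$ be the extension of $\phi_\delta$ that is odd in $x_1$, and let $v=L_u\phi/f(\rho_u)$. Both $\rho_u$ and $w_u$ are even in $x_1$. Thus $v$ is odd and bounded, and so belongs to $\cA_u$. By \eqref{J1}, $J'[u][v]=0$. By Lemma~\ref{l:form}, $J''[u][v]=-4Q_u[\phi_\delta]>0$. Taylor's formula finishes the proof.
\end{proof}

\begin{remark}
The equivalence \eqref{main} identifies the best condition for concavity that involves $g$ only through $\gm$. It does not assert that concavity fails for every $g$ with $\gm>g_*$.
\end{remark}

\section{Uniqueness and Non-Uniqueness for the Regularized Functional}
\label{s:Reg}

We consider the functional $\hat J_U$ of \eqref{JU} on $\hat\cE=\cE\cap H^1(\Omega)$. Local maximizers may be understood in either the $L^2(\Omega)$-norm or the $H^1(\Omega)$-norm.

\begin{theorem}
\label{t:reg}
\begin{enumerate}
\item[\rm(1)] Assume $\gm\le g_*$. For any $\beta,\ve>0$ and $U\in L^2(\Omega)$, the functional $\hat J_U$ has exactly one local maximizer in $\hat\cE$. It is the global maximizer, and it is invariant under every symmetry that preserves $U$.
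\item[\rm(2)] Let $\gamma>g_*$. There exists $g\in C^\infty(\overline\Omega)$ with $0<g<\gamma$ that has the following property. Whenever $\ve$ and $1/\beta$ are small enough, there is a polynomial $U$ for which $\hat J_U$ has at least two global maximizers in $\hat\cE$.
\end{enumerate}
\end{theorem}

Part (2) combines Theorem~\ref{t:sharp} with a known principle: under a compactness assumption, uniqueness of minimizers for all linear perturbations forces convexity. This principle comes from the theory of Chebyshev sets \cite{Asplund}; see \cite{Pighin} for a related use in optimal control. We include the argument in a form that yields a polynomial.

\begin{proof}
Let $F=-\hat J_0$ on $\hat\cE$ and $F=+\infty$ on the rest of $L^2(\Omega)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Since $J\le\Me$ and $s\log s\ge-1/e$, the Poincar\'e inequality gives constants $c,C>0$ such that
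\begin{equation}
\label{Fcoercive}
F[u]\ge c\|u\|_{H^1(\Omega)}^2-C\qquad\forall u\in\hat\cE.
\end{equation}
The functional $F$ is lower semicontinuous on $L^2(\Omega)$, by the continuity of $J$, Fatou's lemma, and the weak lower semicontinuity of the Dirichlet integral. As in \cite[Theorem~6.1]{KL1}, the compact embedding of $H^1(\Omega)$ in $L^2(\Omega)$ now shows that the minimum
\[
\Psi(U)=\min_{u\in\hat\cE}\big(F[u]+\langle U,u\rangle\big)
\]
is attained for every $U\in L^2(\Omega)$. Its minimizers are the global maximizers of $\hat J_U$.

(1) By Theorem~\ref{t:concave}, $\hat J_U$ is strictly concave on the convex set $\hat\cE$. So every local maximizer is global, and there is only one. Uniqueness implies the invariance.

(2) Let $u_0\equiv\Me/|\Omega|$. Theorem~\ref{t:sharp} gives $g$ and $v\in\cA_{u_0}\cap H^2(\Omega)$ with $J''[u_0][v]>0$. For a fixed small $t>0$, the functions $u_\pm=u_0\pm tv$ belong to $\hat\cE$ and satisfy $J[u_+]+J[u_-]>2J[u_0]$. Hence, whenever $\ve$ and $1/\beta$ are small enough,
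\begin{equation}
\label{mu}
\mu:=\frac12\big(F[u_+]+F[u_-]\big)<F[u_0].
\end{equation}
Using $u_+$ and $u_-$ as competitors and averaging, we also have
\begin{equation}
\label{Psimu}
\Psi(U)-\langle U,u_0\rangle\le\mu\qquad\forall U\in L^2(\Omega).
\end{equation}

Suppose that the minimizer $u(U)$ is unique for every polynomial $U$. For $n\ge1$, let $X_n\subset L^2(\Omega)$ be the space of polynomials of degree at most $n$, and let $\Pi_n$ be the orthogonal projection onto $X_n$. If $U_j\to U$ in $X_n$, then $u(U_j)$ is bounded in $H^1(\Omega)$ by \eqref{Fcoercive}, and each of its $L^2$-limit points is a minimizer for $U$. Thus $u(\cdot):X_n\to L^2(\Omega)$ is continuous. The inequalities
\[
\langle\tilde U,u(U+\tilde U)\rangle\le\Psi(U+\tilde U)-\Psi(U)\le\langle\tilde U,u(U)\rangle\qquad\forall U,\tilde U\in X_n
\]
then show that $\Psi$ is differentiable on $X_n$, with gradient $\Pi_nu(U)$.

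By \eqref{Psimu}, the function $\Psi(U)-\langle U,u_0\rangle-\|U\|^2/(2n)$ attains its maximum over $X_n$ at some $U_n$. With $u_n=u(U_n)$, the vanishing of its gradient gives $U_n=n\Pi_n(u_n-u_0)$. Therefore
\[
F[u_n]+n\|\Pi_n(u_n-u_0)\|^2=\Psi(U_n)-\langle U_n,u_0\rangle\le\mu.
\]
By \eqref{Fcoercive}, $\Pi_n(u_n-u_0)\to0$, and a subsequence of $\{u_n\}$ converges in $L^2(\Omega)$ to some $u_\infty$ with $F[u_\infty]\le\mu$. The function $u_\infty-u_0$ is orthogonal to all polynomials, so $u_\infty=u_0$. This contradicts \eqref{mu}.
\end{proof}

\end{document}
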